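# CONVEX NON-CONVEX IMAGE SEGMENTATION BEYOND THE CONVEXITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Lanza, Morigi and Sgallari showed that ADMM with a large enough penalty parameter $\beta$ converges, from any initial guess, to the global minimizer of their segmentation functional. They assume that the fidelity weight $\lambda$ and the concavity parameter $a$ satisfy $\lambda>9a$, which makes the functional convex. We prove, for every $\beta>2a$, that this conclusion persists in a range where convexity is lost. The range is determined by an eigenvalue of a matrix built from the observed image.

For square images with $n$ independent pixels of uniformly bounded densities, and for $\lambda=a(8-\kappa\log\log n/\log n)$, the conclusion holds with probability tending to one if $\kappa<\pi j^2/2\approx9.08$. Here $j$ is the first zero of the Bessel function $J_0$. For a bounded image with Gaussian noise of fixed variance, it fails with probability tending to one if $\kappa>\pi j^2/2$.

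**Key words.** Image segmentation, Convex non-convex model, ADMM, Global minimization, Lifshitz tails.

## 1. Introduction

Non-convex regularizers preserve the boundaries of image regions well, but they can create local minimizers that trap an algorithm. The Convex Non-Convex (CNC) strategy avoids this by limiting their concavity until the whole functional is convex. The segmentation method of [4] follows this strategy. It thresholds the solution of

$$
\min_{u\in\mathbb R^\Omega}\mathcal J(u),\qquad \mathcal J(u):=\frac\lambda2\|u-b\|^2+\sum_{x\in\Omega}\phi\big(|(Du)_x|\big). \tag{1.1}
$$

Here $b$ is the observed image on $\Omega=\{1,\dots,d_1\}\times\{1,\dots,d_2\}$, with $d_1,d_2\ge2$ and $n=d_1d_2$. The operator $D$ is the forward difference gradient with reflective boundary conditions: $(Du)_{x,l}=u_{x+e_l}-u_x$ if $x+e_l\in\Omega$, and $(Du)_{x,l}=0$ otherwise. The penalty $\phi$, recalled in Section 2, has thresholds $T<T_2$ and satisfies $\inf\phi''=-a$.

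The main theorem of [4], Theorem 5.9, asserts the following property when $\lambda>9a$ and $\beta>\max\{2a,\ a\lambda/(\lambda-8a)\}$.

> **(G)** $\mathcal J$ has a unique global minimizer, and the ADMM iterates $u^k$ converge to it from every initial guess.

We ask how far $\lambda/a$ can be lowered before (G) fails. For the worst image the answer is essentially the convexity threshold, which is $8-O(1/n)$ on square grids. However, the functional is nearly flat only where the image gradient is almost parallel to $(1,1)$ over a large region, and noise makes such regions rare.

We use two assumptions on the observed image. Their constants are independent of $x$ and $\Omega$.

- **(N1)** The values $b_x$ are independent and have densities bounded above by $M$.
- **(N2)** In addition to (N1), the densities have a positive lower bound on each bounded interval.

An arbitrary image with white Gaussian noise of fixed positive variance satisfies (N1). It satisfies (N2) if the clean image has values in a fixed bounded interval. Put $\kappa_*:=\pi j^2/2$, where $j\approx2.4048$.

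Our contributions, for any $\beta>2a$, are the following.

- An eigenvalue condition on $b$ implies (G) with a linear rate. It holds for all images if $\lambda\ge8a$, and it does not require convexity (Theorem 5.1).
- If $T_2>3\sqrt2\,T$, then (G) holds for *all* images exactly when $\lambda>4a\big(\cos^2\frac{\pi}{2d_1}+\cos^2\frac\pi{2d_2}\big)$ (Theorems 3.2 and 5.1).
- Under (N1), let $\lambda=(8-\varepsilon)a$ with $\varepsilon\downarrow0$. Then (G) fails with probability at most $n\,\varepsilon^{(\kappa_*-o(1))/\varepsilon}$. For every $n$, the expected limiting squared distance per pixel from the iterates to a global minimizer is at most $\varepsilon^{(\kappa_*-o(1))/\varepsilon}$. Under (N2), the constant $\kappa_*$ is optimal in both bounds (Theorems 5.4 and 6.2).
- Consequently, for square images satisfying (N2), property (G) has the sharp threshold (Theorem 6.3)

$$
\frac\lambda a=8-\big(\kappa_*+o(1)\big)\frac{\log\log n}{\log n}.
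$$

**1.1. Related work.** The CNC strategy goes back to Blake and Zisserman [3]. The sufficient convexity condition $\lambda\ge a\|D\|^2$ is known and already improves the constant $9$ of [4] to $8$. Conditions of this type underlie the primal-dual analysis of Möllenhoff et al. [12], where the bound $2a$ also appears. They also underlie the ADMM rates of Zhang and Shen [16] and the adaptive ADMM of Bartz, Campoy and Phan [2]. In all three, the objective is convex. For non-convex objectives, the general results in [7, 11, 15] yield stationary points.

The closest works in spirit are those of Loh and Wainwright [9] on sparse regression and of Barber and Sidky [1] on ADMM. They replace convexity by restricted strong convexity at a reference point. We derive an inequality of that kind from the observed image and determine when it holds.

The matrix that arises is a discrete Schrödinger operator, whose low eigenvalues are governed by the rare regions studied by Lifshitz [8]. The use of the Faber–Krahn inequality and of coarse graining in this setting is due to Donsker and Varadhan [5] and Sznitman [14]. The logarithmic correction for continuous disorder appears in [10]. We also use the IMS localization formula, see [13]. To our knowledge, the reduction of (G) to this spectral problem and the matching construction of local minimizers are new.

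Section 2 treats the penalty, and Section 3 treats convexity and its replacement. Section 4 gives an energy inequality for ADMM. Convergence is proved in Section 5 and sharpness in Section 6. Section 7 concludes, and three proofs are deferred to the Appendix.

## 2. The non-convex penalty function

For $a>0$ and $0<T<T_2$, the penalty of [4] is

$$
\phi(s)=\begin{cases}\frac{a(T_2-T)}{2T}s^2,& 0\le s<T,\\[1mm] -\frac a2s^2+aT_2s-\frac{aTT_2}{2},&T\le s<T_2,\\[1mm] \frac{aT_2(T_2-T)}2,&s\ge T_2.\end{cases}
$$

We allow any $T_2>T$, including the choice $T_2=T+a^{-2}$ of [4]. Rescaling the functional and the intensities replaces $(\lambda,\beta,T)$ by $(\lambda/a,\beta/a,T/T_2)$. **We therefore take $a=T_2=1$ everywhere except in the statements of the theorems.** We put $L:=T_2/T$.

The positive constants $C,c,\varepsilon_0$ may depend on $a,T,T_2,\beta$, on the exponent $\kappa$ under consideration and on the density bounds. They never depend on $\Omega$, $\lambda$, $\varepsilon$ or the realization of $b$. Norms are Euclidean unless indicated otherwise, and $\|v\|_S^2=\sum_{x\in S}v_x^2$.

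For $y\in\mathbb R^2$ let $\Phi(y)=\phi(|y|)$ and $\psi(y)=\Phi(y)+\frac12|y|^2$. Then

$$
\nabla\psi(y)=g(|y|)\frac y{|y|},\qquad g(s)=\max\{s,\min\{Ls,1\}\}.
$$

We record the consequences that will be used.

- $\psi$ is convex, and $\nabla\psi$ and $\nabla\Phi$ are $L$-Lipschitz.
- $|\nabla\Phi|\le1$, and $\nabla\Phi(y)=0$ for $|y|\ge1$.
- $\psi(y)=|y|-T/2$ for $T\le|y|\le1$.

These gradients are applied pixelwise to vector fields. We write $y\times\tau=y_1\tau_2-y_2\tau_1$.

**LEMMA 2.1.** *Let $y,\tau\in\mathbb R^2$ and $\sigma=\nabla\psi(y+\tau)-\nabla\psi(y)$. Then*

$$
\min\{1,|y_1-y_2|\}^2\,\tau_1^2\le90\,\sigma\cdot\tau+50(\tau_1-\tau_2)^2 .
$$

*Proof.* If $|\tau|\ge4$, then $\sigma\cdot\tau\ge|\tau|^2-2|\tau|\ge|\tau|^2/2$. If $|\tau|<4$ and $|y|\ge5$, then $\sigma=\tau$. The claim holds in both cases.

Otherwise $s=|y|<5$ and $s'=|y+\tau|<9$. Let $\alpha$ be the angle between $y$ and $y+\tau$, chosen arbitrarily if $ss'=0$. Since $g$ is nondecreasing and $g(s)\ge s$,

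$$
\sigma\cdot\tau=(g(s')-g(s))(s'-s)+\big(g(s')s+g(s)s'\big)(1-\cos\alpha)\ge ss'\sin^2\alpha\ge\frac{(y\times\tau)^2}{45}.
$$

Now use $(y_1-y_2)\tau_1=y\times\tau+y_1(\tau_1-\tau_2)$. $\square$

## 3. Convexity analysis

For a finitely supported $v$ on $\mathbb Z^2$, let $\nabla v$ be its forward difference gradient on the whole lattice. Put

$$
\mathcal E(v):=\|\nabla v\|^2,\qquad \tilde v_x:=(-1)^{x_1+x_2}v_x,\qquad H:=8I-D^TD .
$$

Functions on subsets of $\mathbb Z^2$ are extended by zero when $\mathcal E$ is applied.

**LEMMA 3.1.** *Every finitely supported $w$ satisfies $8\|w\|^2-\|\nabla w\|^2=\mathcal E(\tilde w)$. In particular, $\langle w,Hw\rangle\ge\mathcal E(\tilde w)$ for $w\in\mathbb R^\Omega$.*

*Proof.* Sum $(w_x-w_y)^2+(w_x+w_y)^2=2w_x^2+2w_y^2$ over the edges of $\mathbb Z^2$, and use $\|Dw\|\le\|\nabla w\|$. $\square$

We first identify the limit of what is possible without information on $b$.

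**THEOREM 3.2.** *We have $\|D\|^2=4\cos^2\frac\pi{2d_1}+4\cos^2\frac\pi{2d_2}$, and $\mathcal J$ is strictly convex if $\lambda>a\|D\|^2$. If $T_2>3\sqrt2\,T$ and $0<\lambda\le a\|D\|^2$, then $\mathcal J$ is not strictly convex, and it has at least two stationary points for some $b$.*

The proof is in the Appendix.

To pass this limit, we measure the variation of $b$ along the anti-diagonals.

**DEFINITION 3.3.** *The potential of $b$ is*

$$
V_x:=\min\big\{1,\ |b_{x+e_1}-b_{x+e_2}|/T_2\big\}^2\qquad\text{if }x+\{-2,\dots,2\}^2\subset\Omega,
$$

*and $V_x:=1$ at all other $x\in\mathbb Z^2$.*

**PROPOSITION 3.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda\ge1$ and let $u^*$ be a stationary point of $\mathcal J$. For any image $w$ and any vector field $\tau$, put $\sigma=\nabla\psi(Du^*+\tau)-\nabla\psi(Du^*)$. Then*

$$
\sum_{x\in\Omega}V_xw_x^2\le C_0L^2\Big(\langle w,Hw\rangle+\langle\sigma,\tau\rangle+\|Dw-\tau\|^2\Big). \tag{3.1}
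$$

*Proof.* All constants in this proof are absolute. Put $v=\tilde w$ and $r=Dw-\tau$. For pixels $y$ with $y,\,y+e_1,\,y+e_2\in\Omega$, let

$$
\delta_y:=u^*_{y+e_1}-u^*_{y+e_2}=(Du^*)_{y,1}-(Du^*)_{y,2}.
$$

At these pixels $(Dw)_y=\pm\big(2v_y(1,1)+(\nabla v)_y\big)$. Hence

$$
2|v_y|\le|\tau_{y,1}|+|r_y|+|(\nabla v)_y|,\qquad |\tau_{y,1}-\tau_{y,2}|\le\sqrt2\big(|r_y|+|(\nabla v)_y|\big).
$$

Since $\sigma_x\cdot\tau_x\ge0$ at every pixel, Lemma 2.1 gives

$$
\sum_y\min\{1,|\delta_y|\}^2v_y^2\le C\big(\mathcal E(v)+\langle\sigma,\tau\rangle+\|r\|^2\big). \tag{3.2}
$$

Stationarity means that $b=u^*+\lambda^{-1}D^T\nabla\Phi(Du^*)$. So, whenever $z+\{-1,0,1\}^2\subset\Omega$, the value $b_z$ is a $CL$-Lipschitz function of the nine values $u^*_{z+m}$, $|m|_\infty\le1$. This function does not depend on $z$. Comparing $z=x+e_1$ with $z=x+e_2$ yields

$$
V_x\le CL^2\sum_{|m|_\infty\le1}\min\{1,|\delta_{x+m}|\}^2\qquad\text{if }x+\{-2,\dots,2\}^2\subset\Omega .
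$$

We have $v_x^2\le2v_{x+m}^2+2(v_x-v_{x+m})^2$, and $\sum_x(v_x-v_{x+m})^2\le C\mathcal E(v)$ for $|m|_\infty\le2$. The contribution of these $x$ to the left side of (3.1) is therefore at most $CL^2$ times the right side of (3.2).

For each remaining $x\in\Omega$ there is an $m$ with $|m|_\infty\le2$ and $v_{x+m}=0$. These pixels thus contribute at most $C\mathcal E(v)$. Lemma 3.1 completes the proof. $\square$

Accordingly, we define the sparse symmetric matrices

$$
H_\theta(b):=(1-\theta)H+\frac{\theta}{C_0L^2}\operatorname{diag}(V_x)_{x\in\Omega},\qquad 0\le\theta<1 . \tag{3.3}
$$

They depend on the observed image but not on the unknown solution.

## 4. Applying ADMM to the model

We study the algorithm of [4] without modification. Its augmented Lagrangian is

$$
\mathcal L(u,t;p)=\frac\lambda2\|u-b\|^2+\sum_x\Phi(t_x)-\langle p,t-Du\rangle+\frac\beta2\|t-Du\|^2 .
$$

Our $p^k$ is the multiplier denoted there by $\rho^{(k+1)}$.

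**Algorithm 1.** Given arbitrary $t^0,p^0$, compute for $k=1,2,\dots$

$$
\begin{aligned}
u^k&=\arg\min_u\mathcal L(u,t^{k-1};p^{k-1}),\\
t^k&=\arg\min_t\mathcal L(u^k,t;p^{k-1}),\\
p^k&=p^{k-1}-\beta(t^k-Du^k).
\end{aligned}
$$

For $\beta>2$ both subproblems are strongly convex. The second one gives $p^k=\nabla\Phi(t^k)$ for $k\ge1$, and $t^k$ is a $2$-Lipschitz function of $Du^k+p^{k-1}/\beta$. Every stationary point $u^*$ of $\mathcal J$ yields a fixed point, with $t^*=Du^*$ and $p^*=\nabla\Phi(t^*)$. In particular, (G) fails whenever $\mathcal J$ has two stationary points.

Fix a stationary point $u^*$. Write $\Delta f^k=f^k-f^{k-1}$ and

$$
w^k=u^k-u^*,\quad\tau^k=t^k-t^*,\quad q^k=p^k-p^*,\quad r^k=Dw^k-\tau^k,\quad E_0=\|\tau^0\|^2+\|q^0\|^2 .
$$

For $k\ge1$ define

$$
B^k=\sum_x\Big[\psi(t_x^*)-\psi(t_x^k)-\nabla\psi(t^k_x)\cdot(t_x^*-t_x^k)\Big],\qquad
\Psi^k=\frac{\|q^k\|^2}{2\beta}+\Big(\frac\beta2-\frac1\beta\Big)\|\tau^k\|^2+\frac2\beta B^k .
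$$

**LEMMA 4.1.** *Let $\lambda\ge1$, $\beta>2$ and $\nu=\frac12-\frac1\beta$. For $k\ge1$,*

$$
\Psi^1+\|w^1\|^2\le CE_0,\qquad c\|w^{k+1}\|^2\le\Psi^k\le C\big(\|w^k\|^2+\|r^k\|^2\big). \tag{4.1}
$$

*For $k\ge2$ and $0\le\theta\le\nu/2$,*

$$
\Delta\Psi^k+\langle w^k,H_\theta w^k\rangle+(\lambda-8)\|w^k\|^2+\frac\nu2\big(\|r^k\|^2+\|\Delta\tau^k\|^2\big)\le0 . \tag{4.2}
$$

*Proof.* The $u$-step gives

$$
(\lambda I+\beta D^TD)w^k=D^T(\beta\tau^{k-1}-q^{k-1}).
$$

For $k\ge1$ we also have

$$
\|q^k\|\le L\|\tau^k\|,\qquad 0\le B^k\le L\|\tau^k\|^2,\qquad \|\tau^k\|\le2\|Dw^k+q^{k-1}/\beta\|.
$$

Together with $\tau^k=Dw^k-r^k$, these facts imply (4.1).

Let $k\ge2$ and drop the superscript $k$. The iteration gives

$$
\lambda w+D^T(q+\beta\Delta\tau)=0,\qquad\Delta q=\beta r . \tag{4.3}
$$

Put $\sigma=q+\tau=\nabla\psi(t)-\nabla\psi(t^*)$. Take the scalar product of the first equation with $w$, and use $Dw=\tau+r$ and $\beta r=\Delta\sigma-\Delta\tau$. This yields

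$$
\begin{aligned}
0={}&\lambda\|w\|^2-\|Dw\|^2+\langle\sigma,\tau\rangle+\frac2\beta\langle\tau,\Delta\sigma\rangle+\frac1\beta\langle q,\Delta q\rangle\\
&+\Big(\beta-\frac2\beta\Big)\langle\tau,\Delta\tau\rangle+\|r\|^2+\beta\langle\Delta\tau,r\rangle .
\end{aligned}
$$

By convexity of $\psi$,

$$
\langle\tau,\Delta\sigma\rangle-\Delta B=\sum_x\Big[\psi(t^k_x)-\psi(t_x^{k-1})-\nabla\psi(t_x^{k-1})\cdot\Delta t_x^k\Big]\ge0 .
$$

Using $2\langle f,\Delta f\rangle=\Delta\|f\|^2+\|\Delta f\|^2$, we obtain

$$
\Delta\Psi+\lambda\|w\|^2-\|Dw\|^2+\langle\sigma,\tau\rangle+\Big[\Big(\frac\beta2+1\Big)\|r\|^2+\beta\langle\Delta\tau,r\rangle+\Big(\frac\beta2-\frac1\beta\Big)\|\Delta\tau\|^2\Big]\le0 .
$$

The $2\times2$ matrix of the form in brackets has determinant $\nu(\beta+1)$ and trace in $(0,\beta+1)$. Its least eigenvalue is therefore at least $\nu$. Finally, write $\lambda\|w\|^2-\|Dw\|^2=\langle w,Hw\rangle+(\lambda-8)\|w\|^2$ and apply (3.1) multiplied by $\theta/(C_0L^2)$. $\square$

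## 5. Convergence analysis

The analysis has three parts:

1. a deterministic eigenvalue condition for (G);
2. a lower bound on $H_\theta(b)$ for noisy images;
3. the resulting estimate for Algorithm 1.

### 5.1. A condition on the observed image

**THEOREM 5.1.** *Let $\beta>2a$. Suppose that, for some $\theta\in[0,\frac14-\frac a{2\beta}]$,*

$$
\mu:=\frac\lambda a-8+\lambda_{\min}\big(H_\theta(b)\big)>0 . \tag{5.1}
$$

*Then the global minimizer $u^*$ is the only stationary point of $\mathcal J$, and for every initial guess*

$$
\|u^k-u^*\|^2\le Ce^{-c\min\{\mu,1\}k}E_0 .
$$

*Proof.* Since $\|D\|^2\ge4$, we have $\lambda_{\min}(H_\theta)\le5$. Hence $\lambda>3$, and Lemma 4.1 applies. Let $u^*$ be a global minimizer, which exists by coercivity. By (4.1) and (4.2),

$$
(1+c\min\{\mu,1\})\Psi^k\le\Psi^{k-1}\qquad(k\ge2).
$$

The estimate now follows from (4.1). Starting the algorithm at the fixed point of any other stationary point proves uniqueness. $\square$

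For $\theta=0$, condition (5.1) reads $\lambda>\|D\|^2$. Thus Theorem 5.1 covers the parameter range of [4, Theorem 5.9]. The gain beyond convexity comes from $\theta>0$.

### 5.2. The spectrum of $H_\theta(b)$ for noisy images

We use the Faber–Krahn inequality [6] in the following form. If $F$ is Lipschitz and compactly supported in $\mathbb R^2$, and $\{F\ne0\}$ has area at most $A$, then

$$
\int|\nabla F|^2\ge\frac{\pi j^2}{A}\int F^2.
$$

**LEMMA 5.2.** *Let $v$ be finitely supported on $\mathbb Z^2$. The following hold with an absolute constant $C$.*

*(i) Let $Q$ be an $\ell\times\ell$ block, let $\emptyset\ne S\subset Q$, and let $\mathcal E_Q$ be the part of $\mathcal E$ carried by the edges inside $Q$. Then*

$$
\|v\|_Q^2\le C\frac{\ell^2}{|S|}\big(\|v\|_S^2+\ell^2\mathcal E_Q(v)\big).
$$

*(ii) Let $A>0$ and $0<\zeta<1$, and let $U\subset\mathbb Z^2$ satisfy $|U|\le A$. Then*

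$$
\|v\|\le\Bigg(\sqrt{\frac{(1+\zeta)A}{\pi j^2}}+\frac C{\sqrt\zeta}\Bigg)\sqrt{\mathcal E(v)}+\sqrt{\frac2\zeta}\,\|v\|_{\mathbb Z^2\setminus U}.
$$

*Proof.* (i) Let $\bar v$ be the mean of $v$ on $Q$. Combine the discrete Poincaré inequality $\|v-\bar v\|_Q^2\le C\ell^2\mathcal E_Q(v)$ with $|S|\bar v^2\le2\|v\|_S^2+2\|v-\bar v\|_Q^2$.

(ii) Cut each unit square along a diagonal, and let $F$ be the piecewise linear interpolant of $v$. Then $\int|\nabla F|^2=\mathcal E(v)$. Moreover, $F$ is within $L^2$-distance $C\sqrt{\mathcal E(v)}$ of the function equal to $v_x$ on $x+[0,1)^2$.

Let $I$ be the integral of $F^2$ outside $U+[0,1)^2$, and let $s=\sqrt{I/(\zeta A)}$. The set $\{|F|>s\}$ has area at most $(1+\zeta)A$, and

$$
\int\min\{|F|,s\}^2\le As^2+I\le2I/\zeta.
$$

The Faber–Krahn inequality for $(|F|-s)_+$ therefore gives

$$
\|F\|_{L^2}\le\sqrt{\frac{(1+\zeta)A}{\pi j^2}\,\mathcal E(v)}+\sqrt{\frac{2I}\zeta}.
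$$

Passing back from $F$ to $v$ proves the claim. $\square$

Part (i) already has a deterministic consequence. Suppose that each block of a tiling by $\ell\times\ell$ blocks contains a pixel with $V_x\ge v_0>0$. For $\theta>0$, the eigenvalue $\lambda_{\min}(H_\theta)$ then has a positive lower bound depending only on $\ell,v_0,\theta,L$. For such images, (G) holds down to a value of $\lambda$ that is below $8$ and independent of $n$.

For noisy images we have the following estimate.

**PROPOSITION 5.3.** *Assume (N1), and let $\beta>2$ and $0<\kappa<\kappa_*$. There are $\theta\in(0,\nu/2]$ and $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ there is a set $Z=Z(b)\subset\Omega$ with $\mathbb E|Z|\le n\varepsilon^{\kappa/\varepsilon}$ such that*

$$
\langle w,H_\theta w\rangle\ge(1+c)\varepsilon\|w\|^2-2\varepsilon\|w\|_Z^2\qquad\text{for all }w\in\mathbb R^\Omega. \tag{5.2}
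$$

The proof is in the Appendix.

### 5.3. Convergence of Algorithm 1 for noisy images

**THEOREM 5.4.** *Assume (N1), and let $\beta>2a$ and $0<\kappa<\kappa_*$. For $0<\varepsilon\le\varepsilon_0$ there is a random integer $\mathcal N(b)\ge0$ with*

$$
\mathbb E\,\mathcal N\le n\,\varepsilon^{\kappa/\varepsilon}
$$

*such that, for all $\lambda\ge(8-\varepsilon)a$, all global minimizers $u^*$, all initial guesses and all $k\ge1$,*

$$
\|u^k-u^*\|^2\le Ce^{-c\varepsilon k}E_0+C\mathcal N . \tag{5.3}
$$

*In particular, with probability at least $1-n\varepsilon^{\kappa/\varepsilon}$, property (G) holds with a linear rate for all these $\lambda$ simultaneously.*

*Proof.* Take $\mathcal N=|Z|$ from Proposition 5.3. Since $|q_x^k|\le2$, the first equation in (4.3) gives

$$
\|w^k\|_Z^2\le C\mathcal N+C\|\Delta\tau^k\|^2.
$$

Insert this and (5.2) into (4.2). For small $\varepsilon_0$, the term $C\varepsilon\|\Delta\tau^k\|^2$ is absorbed by $\frac\nu2\|\Delta\tau^k\|^2$. Thus

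$$
\Delta\Psi^k+c\varepsilon\|w^k\|^2+\frac\nu2\|r^k\|^2\le C\varepsilon\mathcal N\qquad(k\ge2).
$$

By (4.1), it follows that $(1+c\varepsilon)\Psi^k\le\Psi^{k-1}+C\varepsilon\mathcal N$. Iterating and using (4.1) again proves (5.3).

Finally, $\mathbb P(\mathcal N\ne0)\le\mathbb E\,\mathcal N$. When $\mathcal N=0$, estimate (5.3) holds for every global minimizer, so the minimizer is unique and (G) follows. $\square$

## 6. Sharpness of the threshold

We now construct local minimizers. Given $N>0$, let

$$
\Gamma=\{x\in\mathbb Z^2:|x|<N\},\qquad \Gamma'=\{x:\ x,\,x+e_1,\,x+e_2\in\Gamma\},
$$

and consider the functional

$$
\mathcal J_\Gamma(u)=\frac\lambda2\|u-b\|_\Gamma^2+\sum_{x\in\Gamma'}\Phi\big((\nabla u)_x\big),\qquad u\in\mathbb R^\Gamma .
$$

**LEMMA 6.1.** *Fix $\Lambda\in(j^2,11)$. There are $M_0,c>0$, depending only on $\Lambda$ and $T$, such that the following holds for all large $N$ and $\lambda=8-\Lambda/N^2$. There is a set $\mathcal B\subset[-M_0,M_0]^\Gamma$ of volume at least $\frac12(N\log N)^{-|\Gamma|}$ such that, for each $b\in\mathcal B$, the functional $\mathcal J_\Gamma$ has two local minimizers $u^\pm$ with $\|u^+-u^-\|^2\ge c$. Moreover, $\mathcal J_\Gamma$ is not convex on the segment joining them.*

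The proof is in the Appendix.

**THEOREM 6.2.** *Assume (N2), and let $\kappa>\kappa_*$. Let $0<\varepsilon\le\varepsilon_0$, $\lambda=(8-\varepsilon)a$ and $d_1,d_2\ge7/\sqrt\varepsilon$. Then $\mathcal J$ is non-convex. Furthermore, there is a random integer $\mathcal K(b)\ge0$ with*

$$
\mathbb E\,\mathcal K\ge n\,\varepsilon^{\kappa/\varepsilon},\qquad\mathbb P(\mathcal K=0)\le\exp\big(-n\,\varepsilon^{\kappa/\varepsilon}\big),
$$

*such that $\mathcal J$ has at least $2^{\mathcal K}$ local minimizers. For each global minimizer $u^*$, one of them is at squared distance at least $c\mathcal K$ from $u^*$.*

*Proof.* Choose $\Lambda\in(j^2,11)$ with $\pi\Lambda/2<\kappa$, and put $N=\sqrt{\Lambda/\varepsilon}$. For small $\varepsilon$, the grid contains at least $cn\varepsilon$ disjoint squares of side $2\lceil N\rceil+5$. Center a copy of $\Gamma$ in each of them. Call a copy *active* if

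- $b|_\Gamma\in\mathcal B$, and
- $b_x\in[M_0+4,M_0+5]$ at the $O(N)$ pixels at $\ell_\infty$-distance one from $\Gamma$.

These events are independent for different copies. Since $|\Gamma|=(\pi+o(1))\Lambda/\varepsilon$, assumption (N2) shows that each has probability at least

$$
\tfrac12\Big(\frac c{N\log N}\Big)^{|\Gamma|}c^{CN}=\varepsilon^{(\pi\Lambda/2+o(1))/\varepsilon}.
$$

The number $\mathcal K$ of active copies therefore satisfies both probability bounds.

Consider the pixels $x$ for which $\{x,x+e_1,x+e_2\}$ meets both an active copy and its complement. Define $\widehat{\mathcal J}$ by replacing the penalty at these pixels with the constant $\phi(1)$. Then $\widehat{\mathcal J}$ is the sum of the functionals $\mathcal J_\Gamma$ of the active copies and of a coercive functional of the remaining variables. Choose a minimizer of the latter, and choose $u^+$ or $u^-$ on each active copy. This gives $2^{\mathcal K}$ local minimizers of $\widehat{\mathcal J}$.

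By stationarity and $|\nabla\Phi|\le1$, each of them satisfies $\|u-b\|_\infty\le4/\lambda<1$. Every modified pixel has an edge across which $b$ jumps by at least $4$. Hence $|(Du)_x|>2$ at these pixels on the open convex set $\{\|u-b\|_\infty<1\}$, and $\mathcal J=\widehat{\mathcal J}$ on this set. The constructed points are thus local minimizers of $\mathcal J$.

The choices "all $+$" and "all $-$" are at squared distance at least $c\mathcal K$ from each other. One of them is therefore at squared distance at least $c\mathcal K/4$ from $u^*$.

Finally, Lemma 6.1 shows that $\mathcal J$ is non-convex when $\mathcal K\ge1$. Convexity of $\mathcal J$ does not depend on $b$, so $\mathcal J$ is non-convex for every $b$. $\square$

Local minimizers yield fixed points of Algorithm 1. Hence $\kappa_*$ cannot be increased in either assertion of Theorem 5.4. Combining the two theorems gives our final result.

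**THEOREM 6.3.** *Fix $a,T,T_2$, $\beta>2a$ and $\kappa>0$. Consider square images with $n\to\infty$ pixels, and let*

$$
\lambda=a\Big(8-\kappa\,\frac{\log\log n}{\log n}\Big).
$$

*Then $\mathcal J$ is non-convex for all large $n$, and the following hold.*

*(i) If $\kappa<\pi j^2/2$ and (N1) holds, then, with probability at least $1-n^{1-\kappa_*/\kappa+o(1)}\to1$, Algorithm 1 converges linearly from every initial guess to the unique global minimizer.*

*(ii) If $\kappa>\pi j^2/2$ and (N2) holds, then, with probability tending to one, $\mathcal J$ has several local minimizers and (G) fails.*

*Proof.* Put $\varepsilon=\kappa\log\log n/\log n$. For large $n$ we have $\sqrt n\ge7/\sqrt\varepsilon$. Non-convexity, which does not depend on $b$, then follows from Theorem 6.2. For every fixed $\kappa'>0$,

$$
n\varepsilon^{\kappa'/\varepsilon}=n^{1-\kappa'/\kappa+o(1)}.
$$

For (i), apply Theorem 5.4 with $\kappa'<\kappa_*$ arbitrarily close to $\kappa_*$. For (ii), apply Theorem 6.2 with $\kappa_*<\kappa'<\kappa$. $\square$

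## 7. Conclusions

The global convergence guarantee of the CNC segmentation method survives the loss of convexity. At $\lambda=(8-\varepsilon)a$, convexity covers square images with $O(1/\varepsilon)$ pixels. Under (N2), the guarantee holds with high probability up to $\varepsilon^{-(\kappa_*+o(1))/\varepsilon}$ pixels, and no further. The constant $\kappa_*=\pi j^2/2$ does not depend on the clean image, the noise level, the thresholds or $\beta$. These results are asymptotic: $\varepsilon_0$ depends on the parameters and on the density bounds, and we have not optimized it or the constant $C_0$.

## APPENDIX

### Proof of Theorem 3.2

The matrix $D^TD$ is the Kronecker sum of two path Laplacians. Its largest eigenvalue is the stated one, with eigenvector

$$
w_x=(-1)^{x_1+x_2}\sin\frac{\pi(x_1-1/2)}{d_1}\,\sin\frac{\pi(x_2-1/2)}{d_2}.
$$

Up to an affine function,

$$
\mathcal J(u)=\tfrac12\big(\lambda\|u\|^2-\|Du\|^2\big)+\sum_x\psi\big((Du)_x\big). \tag{A.1}
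$$

This proves strict convexity for $\lambda>\|D\|^2$.

For $1\le i<d_l$ put

$$
\rho_{l,i}=\frac{\sin\big(\pi(i+1/2)/d_l\big)}{\sin\big(\pi(i-1/2)/d_l\big)}.
$$

Since $\sin s/s$ decreases on $(0,\pi)$, we have $\rho_{l,i}\le3$. Since $\rho_{l,d_l-i}=1/\rho_{l,i}$, we also have $\rho_{l,i}\ge1/3$.

If $3\sqrt2\,T<1$, choose $s$ with $T<4s/3$ and $4\sqrt2\,s<1$, and define

$$
u_x=s\sum_{l=1}^2\ \sum_{1\le i<x_l}(1+\rho_{l,i}).
$$

Then $(Dw)_x=-(w_x/s)(Du)_x$ at every pixel. Also $T<|(Du)_x|<1$, except at the corner $(d_1,d_2)$, where both gradients vanish. So the last sum in (A.1) is affine along $u+\alpha w$ for small $|\alpha|$. The second derivative of $\mathcal J$ along this segment is $(\lambda-\|D\|^2)\|w\|^2$.

Take $b=u+\lambda^{-1}D^T\nabla\Phi(Du)$, so that $u$ is stationary. If $\lambda=\|D\|^2$, then $\mathcal J$ is convex and the whole segment consists of minimizers. If $\lambda<\|D\|^2$, then $u$ is not a minimizer, and any global minimizer is a second stationary point. $\square$

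### Proof of Proposition 5.3

Fix $\zeta\in(0,1)$ with $(1-\zeta)^2\kappa_*>\kappa$. We take $\theta<\min\{\zeta,\nu/2\}$ sufficiently small in terms of $\zeta$, and then $\varepsilon_0$ sufficiently small. The constants $C$ in this proof are absolute. For finitely supported $v$ put

$$
\mathcal Q(v)=(1-\theta)\mathcal E(v)+\frac\theta{C_0L^2}\sum_xV_xv_x^2 .
$$

By Lemma 3.1, $\langle w,H_\theta w\rangle\ge\mathcal Q(\tilde w)$. Set

$$
K=\frac{C_0L^2}{\theta^3},\qquad\ell=\Big\lceil\frac\theta{\sqrt\varepsilon}\Big\rceil,\qquad R=\frac1{\theta\sqrt\varepsilon},\qquad A=\frac{(1-\zeta)\pi j^2}\varepsilon .
$$

**Blocks.** Tile $\mathbb Z^2$ by $\ell\times\ell$ blocks. Call $x$ *aligned* if $V_x<K\varepsilon$, and call a block *clear* if at least $(1-\theta)\ell^2$ of its pixels are aligned. In each block that is not clear, apply Lemma 5.2(i) with $S$ the set of non-aligned pixels. Since $\varepsilon\ell^2\le4\theta^2$, summation gives

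$$
\varepsilon\sum_{Q\text{ not clear}}\|v\|_Q^2\le\frac C{\theta K}\sum_xV_xv_x^2+C\theta\,\mathcal E(v)\le C\theta\,\mathcal Q(v). \tag{A.2}
$$

**Windows.** For $z\in\mathbb Z^2$, call the window $z+(-R,R)^2$ *good* if the clear blocks meeting it contain at most $A$ pixels in total, and *bad* otherwise. Let $v$ be supported in a good window. Apply Lemma 5.2(ii), with $U$ the union of these clear blocks, and then (A.2):

$$
\sqrt\varepsilon\,\|v\|\le\Bigg(\frac{\sqrt{1-\zeta^2}+C\sqrt{\varepsilon/\zeta}}{\sqrt{1-\theta}}+C\sqrt{\frac\theta\zeta}\Bigg)\sqrt{\mathcal Q(v)} .
$$

For small $\theta$ and $\varepsilon$ this implies

$$
\mathcal Q(v)\ge(1+\zeta^2/2)\,\varepsilon\|v\|^2 . \tag{A.3}
$$

**Localization.** Fix a nonzero $\chi\in C_c^\infty((-1,1)^2)$. Let $\chi_z(x)$ be $\chi((x-z)/R)$, multiplied by the constant that makes $\sum_z\chi_z(x)^2=1$. For every edge $\{x,y\}$,

$$
\sum_z\big(\chi_z(x)v_x-\chi_z(y)v_y\big)^2=(v_x-v_y)^2+v_xv_y\sum_z\big(\chi_z(x)-\chi_z(y)\big)^2 .
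$$

The last sum is at most $CR^{-2}$. Hence

$$
\sum_z\mathcal Q(\chi_zv)\le\mathcal Q(v)+C\theta^2\varepsilon\|v\|^2 .
$$

Let $Z$ be the set of pixels of $\Omega$ that lie in some bad window. Apply (A.3) to $\chi_z\tilde w$ for the good windows, and discard the remaining nonnegative terms:

$$
\mathcal Q(\tilde w)\ge(1+\zeta^2/2)\,\varepsilon\big(\|w\|^2-\|w\|_Z^2\big)-C\theta^2\varepsilon\|w\|^2 .
$$

For small $\theta$ this proves (5.2) with $c=\zeta^2/4$.

**Probability.** We may assume $K\varepsilon<1$. An aligned pixel then lies in the interior of $\Omega$ and satisfies $|b_{x+e_1}-b_{x+e_2}|<\sqrt{K\varepsilon}$.

Order the pixels of a given finite set $S$ by nondecreasing first coordinate. The variable $b_{x+e_1}$ does not occur in the condition of any pixel preceding $x$. Successive conditioning and (N1) give

$$
\mathbb P(\text{all pixels of }S\text{ are aligned})\le\big(2M\sqrt{K\varepsilon}\big)^{|S|}.
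$$

A window meets at most $C\theta^{-4}$ blocks. If it is bad, some family of these blocks contains $m>A$ pixels, of which at least $(1-\theta)m$ are aligned. Take a union bound over the family and over the at most $2^m$ subsets of its pixels. For small $\varepsilon$ we get

$$
\mathbb P(\text{the window is bad})\le2^{C\theta^{-4}}\Big[2\big(2M\sqrt{K\varepsilon}\big)^{1-\theta}\Big]^A=\varepsilon^{((1-\theta)(1-\zeta)\kappa_*-o(1))/\varepsilon}.
$$

Each pixel lies in at most $CR^2$ windows, and $(1-\theta)(1-\zeta)\kappa_*>\kappa$. Hence $\mathbb E|Z|\le n\varepsilon^{\kappa/\varepsilon}$ for small $\varepsilon$. $\square$

### Proof of Lemma 6.1

Put $\varepsilon=\Lambda/N^2$, and let $D_\Gamma u$ denote the restriction of $\nabla u$ to $\Gamma'$. The first Dirichlet eigenvalue of the unit disc is $j^2$. So there is a smooth $f\ge0$, compactly supported in the open unit disc, with

$$
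\int f^2=1,\qquad4\omega:=\Lambda-\int|\nabla f|^2>0 .
$$

Let $w^\circ_x=(-1)^{x_1+x_2}f(x/N)$. By Lemma 3.1 and convergence of Riemann sums,

$$
\lambda\|w^\circ\|^2-\|D_\Gamma w^\circ\|^2=\mathcal E(\tilde w^\circ)-\varepsilon\|w^\circ\|^2\longrightarrow-4\omega\qquad(N\to\infty). \tag{A.4}
$$

**A bounded image with gradient almost parallel to $\nabla w^\circ$.** Let $\delta>0$ and let $P\ge2$ be an integer. For $i\in\mathbb Z$ put

$$
s_i=(-1)^{\lfloor i/P^2\rfloor}\,\frac{1+T}{2\sqrt2},\qquad\bar s_i=\frac1P\sum_{m=0}^{P-1}s_{i-m},
$$

and define $S_i$ by $S_0=0$ and $S_{i+1}-S_i=s_i$. Then $|S_i|\le P^2$ and $|\bar s_{i+1}-\bar s_i|\le2/P$. Moreover, $\bar s_i=\bar s_{i+1}=s_i$, except for at most $P$ residues of $i$ modulo $P^2$.

With $G=\frac12\log(f+\delta)$ and $i=x_1+x_2$, define

$$
u_x^\circ=S_i+\bar s_i\,G(x/N).
$$

This function is bounded independently of $N$. Evaluating $f$, $G$ and their derivatives at $x/N$, we have

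$$
\begin{aligned}
(\nabla u^\circ)_x&=m_x(1,1)+N^{-1}\bar s_{i+1}\nabla G+O(N^{-2}),\qquad m_x:=s_i+(\bar s_{i+1}-\bar s_i)G,\\
(\nabla w^\circ)_x&=\pm\big(2f\,(1,1)+N^{-1}\nabla f\big)+O(N^{-2}).
\end{aligned}
$$

The error constants depend on $f,\delta,P$. If $P$ is large in terms of $\delta$, and $N$ is large, then

$$
|m_x|\le1,\qquad\Big||(\nabla u^\circ)_x|-\frac{1+T}2\Big|\le\frac{1-T}4 . \tag{A.5}
$$

The same expansions give

$$
N\,\big|(\nabla u^\circ)_x\times(\nabla w^\circ)_x\big|=\Big|m_x-\bar s_{i+1}\frac f{f+\delta}\Big|\,|\partial_1f-\partial_2f|+O(N^{-1}).
$$

The first factor on the right is always at most $2$. Outside the exceptional residues, it is at most $\delta/(f+\delta)$. Consequently, with an absolute constant $C$,

$$
\limsup_{N\to\infty}\sum_{x\in\Gamma'}\big((\nabla u^\circ)_x\times(\nabla w^\circ)_x\big)^2\le C\int\frac{\delta^2|\nabla f|^2}{(f+\delta)^2}+\frac{C\|\nabla f\|_\infty^2}P .
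$$

The integral tends to zero with $\delta$ by dominated convergence, because $\nabla f=0$ wherever $f=0$. Fix $\delta$, and then $P$, so that the right side is less than $T^3\omega$ and (A.5) holds for large $N$.

**Two points of low energy.** Let

$$
b^\circ=u^\circ+\lambda^{-1}D_\Gamma^T\nabla\Phi(D_\Gamma u^\circ),
$$

which is also bounded independently of $N$. For data $b$, put $\xi=\lambda(b-b^\circ)$. For every $w\in\mathbb R^\Gamma$,

$$
\mathcal J_\Gamma(u^\circ+w)-\mathcal J_\Gamma(u^\circ)=-\langle\xi,w\rangle+\tfrac12\big(\lambda\|w\|^2-\|D_\Gamma w\|^2\big)+\sum_{x\in\Gamma'}R_x(w). \tag{A.6}
$$

Here $R_x(w)=\psi(y')-\psi(y)-\nabla\psi(y)\cdot(y'-y)\ge0$, with $y=(\nabla u^\circ)_x$ and $y'=y+(\nabla w)_x$.

Fix $\alpha>0$, independent of $N$, such that $\alpha|(\nabla w^\circ)_x|\le\frac14\min\{T,1-T\}$ for all $x$. Let $w=\pm\alpha w^\circ$. By (A.5), $|y|,|y'|\in[T,1]$ and $y\cdot y'>0$. Hence

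$$
R_x(w)=|y'|-\frac{y\cdot y'}{|y|}=\frac{(y\times y')^2}{|y|^2\big(|y'|+y\cdot y'/|y|\big)}\le\frac{\alpha^2}{T^3}\big((\nabla u^\circ)_x\times(\nabla w^\circ)_x\big)^2 .
$$

Together with (A.4), this gives

$$
\mathcal J_\Gamma(u^\circ\pm\alpha w^\circ)-\mathcal J_\Gamma(u^\circ)\le\alpha|\langle\xi,w^\circ\rangle|-\alpha^2(\omega-o(1)). \tag{A.7}
$$

**A barrier between them.** Let $N'=\lceil N\rceil$. On the square $\{|x|_\infty<N'\}\supset\Gamma$, the form $\mathcal E$ has an orthonormal eigenbasis $\varphi_{lm}$, $1\le l,m<2N'$, with $\varphi_{11}>0$ and eigenvalues

$$
E_{lm}=4\sin^2\frac{\pi l}{4N'}+4\sin^2\frac{\pi m}{4N'}\ge\frac{l^2+m^2}{N'^2}.
$$

Since $5\pi^2/4>12$, for large $N$ we have $E_{lm}\ge12/N^2$ whenever $(l,m)\ne(1,1)$. As $\Lambda<11$, these eigenvalues satisfy $E_{lm}-\varepsilon\ge E_{lm}/12$. Define

$$
X=\sum_{l,m}\frac{\langle\tilde\xi,\varphi_{lm}\rangle^2}{E_{lm}},\qquad\Pi=\big\{u^\circ+w:\ w\in\mathbb R^\Gamma,\ \langle\tilde w,\varphi_{11}\rangle=0\big\}.
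$$

The hyperplane $\Pi$ strictly separates the points $u^\circ\pm\alpha w^\circ$, because $\tilde w^\circ\ge0$ is nonzero. By the Cauchy–Schwarz inequality, $|\langle\xi,w\rangle|\le\sqrt{X\mathcal E(\tilde w)}$ for all $w\in\mathbb R^\Gamma$. On $\Pi$, identity (A.6) and Lemma 3.1 therefore give

$$
\mathcal J_\Gamma(u^\circ+w)-\mathcal J_\Gamma(u^\circ)\ge-\sqrt{X\mathcal E(\tilde w)}+\tfrac1{24}\mathcal E(\tilde w)\ge-6X . \tag{A.8}
$$

**The set of data.** Let $h=1/(N\log N)$. The average of $X$ over $b\in b^\circ+[-h,h]^\Gamma$ is at most

$$
64h^2\sum_{l,m}E_{lm}^{-1}\le Ch^2N^2\log N=\frac C{\log N}.
$$

Let $\mathcal B$ be the subset of this cube where $X\le2C/\log N$. By Markov's inequality, it has at least half the volume of the cube. It lies in $[-M_0,M_0]^\Gamma$ for some $M_0$ independent of $N$.

Let $b\in\mathcal B$ and let $N$ be large. Since $\mathcal E(\tilde w^\circ)$ is bounded, (A.7) and (A.8) imply

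$$
\mathcal J_\Gamma(u^\circ\pm\alpha w^\circ)\le\inf_\Pi\mathcal J_\Gamma-\alpha^2\omega/2 .
$$

By coercivity, $\mathcal J_\Gamma$ attains its minimum on each of the two closed half-spaces bounded by $\Pi$. The minimizers $u^\pm$ do not lie on $\Pi$, so they are local minimizers of $\mathcal J_\Gamma$.

The segment joining them meets $\Pi$ at a point $z$ with $\mathcal J_\Gamma(z)\ge\mathcal J_\Gamma(u^\pm)+\alpha^2\omega/2$. This rules out convexity on the segment. Finally, $\nabla\mathcal J_\Gamma$ is $8(1+L)$-Lipschitz and vanishes at $u^+$. Therefore

$$
\alpha^2\omega/2\le4(1+L)\|z-u^+\|^2\le4(1+L)\|u^+-u^-\|^2,
$$

which completes the proof. $\square$
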